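\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\calH}{{\cal H}}
\newcommand{\calT}{{\cal T}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Preparing and counting the satisfying states\\ of random quantum $k$-SAT formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum $k$-SAT formula on $n$ qubits forbids one vector on each of $m$ sets of $k$ qubits. The quantum Lov\'asz local lemma shows that random formulas with $m=\alpha n$ remain satisfiable up to densities $\alpha$ of order $2^k/k^2$, long after product solutions have disappeared. It does not say how to produce a satisfying state. We give efficient algorithms for every sufficiently large fixed $k$ and every $\alpha \le 2^k/(400k^2)$. With high probability over the hypergraph, and for every choice of forbidden vectors with rational real and imaginary parts, a quantum algorithm prepares the maximally mixed state on the satisfying subspace to within trace distance $\eps$, and a deterministic classical algorithm finds the dimension of this subspace to within a factor $1\pm\eps$. Both take time polynomial in the input size and $1/\eps$. Neither requires commuting clauses or a spectral gap. The proof extends the sunflower calculation of Bravyi, Moore and Russell to an orthogonal decomposition of the satisfying subspace of any formula.
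\end{abstract}

\section{Introduction}

An instance of quantum $k$-SAT~\cite{bravyi} consists of $n$ qubits and a list $\phi$ of clauses. A clause $e$ occupies $k$ qubits and forbids a nonzero vector $\ket{v_e}$ in their Hilbert space. The \emph{satisfying subspace} $V(\phi)$ is the zero-energy space of the Hamiltonian
\[
H=\sum_{e\in\phi} \ket{v_e}\bra{v_e} \, ,
\]
and we write $R(\phi)$ for its dimension. Deciding whether $R(\phi)>0$, preparing a state in $V(\phi)$, and computing $R(\phi)$ are the quantum versions of the decision, search and counting problems for $k$-SAT.

Laumann et al.~\cite{laumann} introduced random formulas of density $\alpha$. Their $\lfloor\alpha n\rfloor$ clauses occupy independent, uniformly random sets of $k$ qubits. Most work on this model concerns the decision problem. Bravyi, Moore and Russell~\cite{bmr} showed that, for generic forbidden vectors, these formulas are unsatisfiable above a density of about $0.573\cdot 2^k$. Ravelomanana~\cite{rav} recently lowered this to $O(2^k/k)$. In the other direction, Ambainis, Kempe and Sattath~\cite{aks} used their quantum local lemma to prove satisfiability for
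\[
\alpha \le \frac{2^k}{12\,\e\,k^2} \, .
\]
For generic vectors there are no satisfying product states once $\alpha>1$~\cite{product,prodsat}. For large $k$, then, there is an exponentially wide range of densities in which every satisfying state is entangled.

The local lemma is a dimension count, and it leaves search and counting open in this range. Already in~\cite{bmr} the authors ask how hard it is to compute $R(\phi)$, and point out that satisfying states might have no short description. Leaf removal~\cite{laumann} finds satisfying states efficiently, but these are product states, so it stops below $\alpha=1$. The quantum local lemma has been made constructive for commuting clauses~\cite{scv,sa}. Gily\'en and Sattath~\cite{gs} handle noncommuting clauses, provided that every subformula has an inverse polynomial spectral gap. We know of no such gap bound for random formulas in the entangled range. Likewise, the counting algorithms of Mann and Waite~\cite{mw} assume commutativity, a gap, or a global stability condition.

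In this paper we solve search and approximate counting for all sufficiently large fixed $k$ and all
\begin{equation}
\label{eq:density}
\alpha \le \frac{2^k}{400\,k^2} \, ,
\end{equation}
which is within a factor of $13$ of the existence bound of~\cite{aks}. With high probability, the random hypergraph is such that for \emph{every} choice of forbidden vectors,
\begin{itemize}
\item a quantum algorithm prepares a state within trace distance $\eps$ of the maximally mixed state on $V(\phi)$;
\item a deterministic classical algorithm computes $R(\phi)$ to within a factor $1\pm\eps$.
\end{itemize}
The running times are polynomial in the input size and $1/\eps$, with exponents that depend on $k$. This is Theorem~\ref{thm:random}. Theorem~\ref{thm:expander} gives the same conclusions on any hypergraph of suitably bounded degree whose small sets of clauses expand.

We take the forbidden vectors to be unnormalized, with rational real and imaginary parts. Their entries are used only in a classical stage of the algorithms. Arbitrary complex vectors, including Haar-random ones, are therefore covered if that stage is allowed exact real arithmetic.

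These formulas need not have a uniform gap. Suppose two clauses share one qubit, and forbid $\ket{0}\ket{0\cdots0}$ and $(\ket{0}+2^{-n}\ket{1})\ket{0\cdots0}$, where the shared qubit is written first. This subformula already has an exponentially small positive eigenvalue. In particular, a state of small energy need not be close to the satisfying subspace.

Our starting point is the way~\cite{bmr} computes the rank of a sunflower, by summing over sets of ``active'' petals. We show that every formula has such a decomposition, that on sparse hypergraphs nearly all of the dimension lies in summands whose active region has logarithmic size, and that this region can be measured efficiently. The decomposition lets us couple the satisfying subspaces of two formulas as if they were classical probability spaces. From there we follow the classical literature. The idea of turning a coupling into a linear program is Moitra's~\cite{moitra}, and Wang and Yin~\cite{wy} use such a program to add one constraint at a time to a sample. Galanis et al.~\cite{gggy} applied Moitra's method to classical random $k$-SAT, and Chen et al.~\cite{clwyy} reached densities $2^k/k^{O(1)}$. The classical problem is the special case of ours in which the forbidden vectors are basis vectors.

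\section{The sunflower}
\label{sec:sunflower}

We first recall the calculation from~\cite{bmr} that we will generalize. A sunflower has $d$ clauses, or petals, which share a center qubit and are otherwise disjoint. For a generic vector $\ket{v_e}$, the reduced state on the $k-1$ outer qubits of $e$ has rank $2$. Let $F_e$ project onto its support, and call the petal active when $F_e=1$. An inactive petal is satisfied whatever the center does.

The $F_e$ commute with each other and with all the clauses. The satisfying subspace therefore splits according to the set $A$ of active petals:
\begin{equation}
\label{eq:sunflower}
V=\bigoplus_A K_A\otimes W_A \, .
\end{equation}
Here $K_A$ lives on the center and the active petals, and has dimension $|A|+2$. The space $W_A$ is the common kernel of the $F_e$ for $e\notin A$, and has dimension $(2^{k-1}-2)^{d-|A|}$.

This decomposition has three useful features. The summands are orthogonal. Each is a tensor product across the boundary of its active region. Finally, a petal is active on only a fraction $4\cdot2^{-k}$ of the Hilbert space, so active regions tend to be small.

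In a random formula the outer qubits of a petal lie in many other clauses, which do not commute with $F_e$. Measuring $F_e$ can then take us out of the satisfying subspace. We can nevertheless keep all three features, by defining the summands as orthogonal complements.

\section{Active regions}
\label{sec:regions}

In this section $\phi$ is an arbitrary formula. We use the same letter for a clause and its set of qubits. For $Z\subseteq[n]$, let $\calH_Z$ be the Hilbert space of the qubits in $Z$. Operators act as the identity on qubits that are not mentioned. For a subspace $X\subseteq\calH_Z$, let $\mu(X)=2^{-|Z|}\dim X$ be its relative dimension, and let $\rho(X)$ be the maximally mixed state on $X$. The formula $\phi-T$ consists of the clauses disjoint from $T$, and is still a formula on $n$ qubits.

\subsection{The decomposition}

For a set $D$ of qubits and a clause $e\not\subseteq D$, let $F_{e,D}$ be the projector onto the support of the reduced state of $\ket{v_e}$ on $e\setminus D$. Its range is spanned by the contractions of $\ket{v_e}$ with basis states of $e\cap D$. Hence its rank is at most $2^{|e\cap D|}$, and
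\begin{equation}
\label{eq:mono}
F_{e,D}\le F_{e,T}\qquad\text{if $D\subseteq T$ and $e\not\subseteq T$.}
\end{equation}
For $D\subseteq T$, define
\[
L(D,T)=\bigl\{\psi\in\calH_{T\setminus D} : F_{e,D}\,\psi=0\text{ for all clauses } e\subseteq T \text{ with } e\not\subseteq D\bigr\} \, ,
\qquad W(D)=L(D,[n]) \, .
\]
Thus $W(\emptyset)=V(\phi)$. In general, $W(D)$ consists of the states outside $D$ that satisfy all the clauses $e\not\subseteq D$ whatever the qubits in $D$ do. For $D\subseteq I\subseteq T$ we have
\begin{equation}
\label{eq:product}
L(D,I)\otimes L(I,T)\subseteq L(D,T) \, .
\end{equation}
Indeed, the first factor takes care of the clauses inside $I$, and by~\eqref{eq:mono} the second takes care of the rest.

Now fix $D\subseteq S$. We think of $D$ as the qubits that have already been cut off, and of $S\setminus D$ as the center of the sunflower. For each $T\supseteq S$, let $K(D,S,T)$ be the orthogonal complement in $L(D,T)$ of
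\[
\sum_{S\subseteq I\subsetneq T} L(D,I)\otimes L(I,T) \, ,
\]
and set
\[
N_T=K(D,S,T)\otimes W(T) \, ,\qquad U_T=L(D,T)\otimes W(T) \, .
\]
By~\eqref{eq:product}, $N_T\subseteq U_T\subseteq W(D)$. We say that the states in $N_T$ have \emph{active region} $T$. A family $\calT$ of supersets of $S$ is \emph{decreasing} if $S\subseteq I\subseteq T\in\calT$ implies $I\in\calT$.

\begin{lemma}
\label{lem:decomp}
\begin{enumerate}
\item[(i)] Suppose $T,T'\supseteq S$ and $T\not\subseteq T'$, and let $I=T\cap T'$. The projector onto $L(D,I)\otimes L(I,T)$, which acts only on $T\setminus D$, is zero on $N_T$ and is the identity on $U_{T'}$.
\item[(ii)] The spaces $N_T$ are mutually orthogonal, and $\bigoplus_{T\in\calT}N_T=\sum_{T\in\calT}U_T$ for every decreasing family $\calT$. In particular,
\begin{equation}
\label{eq:decomp}
W(D)=\bigoplus_{T\supseteq S} K(D,S,T)\otimes W(T) \, .
\end{equation}
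\end{enumerate}
\end{lemma}

\begin{proof}
Since $S\subseteq I\subsetneq T$, the projector in (i) is zero on $K(D,S,T)$ by definition. The constraints defining $L(D,I)$ are among those defining $L(D,T')$. A constraint defining $L(I,T)$ comes from a clause $e\subseteq T$ with $e\not\subseteq I$. For such a clause $e\setminus I=e\setminus T'$, so $F_{e,I}=F_{e,T'}$ is among the constraints defining $W(T')$. This proves (i).

Of any two distinct sets, one is not contained in the other, so (i) gives orthogonality. By the definition of $K$ and by~\eqref{eq:product},
\[
U_T=N_T+\sum_{S\subseteq I\subsetneq T}L(D,I)\otimes L(I,T)\otimes W(T)\ \subseteq\ N_T+\sum_{S\subseteq I\subsetneq T}U_I \, .
\]
Induction on $|T|$ gives $U_T\subseteq\sum_{S\subseteq I\subseteq T}N_I$, which proves the claim about $\calT$. Finally, \eqref{eq:decomp} follows because $U_{[n]}=W(D)$.
\end{proof}

For a sunflower, with $D$ empty and $S$ the center, \eqref{eq:decomp} is~\eqref{eq:sunflower}.

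\subsection{The sizes of the summands}
\label{sec:search}

We bound the dimensions in~\eqref{eq:decomp} using a \emph{search tree}, which depends only on $D$, $S$ and the hypergraph. Fix an order on the clauses. Each node of the tree has a current set $T$, and at the root $T=S$. A clause $e$ is \emph{pending} if $e\not\subseteq T$, it meets $T\setminus D$, and it has not yet been tested with the present value of $e\cap T$. A node with no pending clause is a leaf, which we call \emph{closed}. Otherwise we test the first pending clause $e$, and the node has two children. The answer \emph{inactive} leaves $T$ unchanged. The answer \emph{active} replaces $T$ by $T\cup e$, and has weight
\[
4^{|e\cap T|}\,2^{-k} \, ,
\]
where $T$ is the set before the replacement. This weight is an upper bound on the relative dimension of the range of $F_{e,T}$.

By a \emph{path} we mean a sequence of answers, starting at the root, that either is empty or ends with an active answer. A path $\omega$ has a final set $T_\omega$, and its weight $w(\omega)$ is the product of the weights of its active answers. It \emph{crosses} $\ell$ if its last answer takes $|T|$ from at most $\ell$ to more than $\ell$.

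\begin{lemma}
\label{lem:size}
For every $T\supseteq S$ and every $\ell\ge|S|$,
\begin{align}
\mu\bigl(K(D,S,T)\bigr)&\le\sum_{\omega:\,T_\omega=T}w(\omega) \, ,\label{eq:small}\\
\mu\Bigl(\bigoplus_{|T'|>\ell}N_{T'}\Bigr)&\le\sum_{\omega\ {\rm crosses}\ \ell}w(\omega)\,\mu\bigl(V(\phi-T_\omega)\bigr) \, .\label{eq:large}
\end{align}
\end{lemma}

\begin{proof}
Let $\calT$ be a decreasing family, and let $U=\sum_{T\in\calT}U_T$. Stop the search as soon as the current set is not in $\calT$, and call the resulting leaves \emph{exits}. We will show that
\begin{equation}
\label{eq:exits}
\mu(W(D))-\mu(U)\le\sum_{{\rm exits}\ \omega}w(\omega)\,\mu\bigl(V(\phi-T_\omega)\bigr) \, .
\end{equation}

Attach to each node an operator $O$ and a subspace $Z$, starting with the identity and $\calH_{[n]\setminus D}$ at the root. Suppose a node with current set $T$ tests $e$, and write $F=F_{e,T}$. Its active child gets $(FO,Z)$, and its inactive child gets $(O,Z\cap\ker FO)$. Thus $O$ is always a product of projectors on disjoint sets of qubits, which partition $T\setminus S$. For any subspace $E$, the rank-nullity theorem for $F$ on $O(E\cap Z)$ gives
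\[
\dim O(E\cap Z)=\dim FO(E\cap Z)+\dim O(E\cap Z\cap\ker FO) \, .
\]
Summing over the tree,
\begin{equation}
\label{eq:leaves}
\dim E=\sum_{{\rm leaves}\ \omega}\dim O_\omega(E\cap Z_\omega) \, .
\end{equation}
We compare this sum for $E=W(D)$ and for $E=U$.

Let $\omega$ be a closed leaf with current set $T\in\calT$, and let $\psi\in W(D)\cap Z_\omega$. Let $\psi'$ be the result of applying to $\psi$ the projector onto $W(T)$, which acts only outside $T$. We make three observations.

First, $\psi'\in U_T$, because the $F_{e,D}$ with $e\subseteq T$ annihilate $\psi$ and commute with this projector.

Second, $\psi'\in Z_\omega$. To see this, consider an inactive answer on the way to $\omega$, given for a clause $e$ at a node with set $T'$ and operator $O'$. If $e\subseteq T$, then $F_{e,T'}O'$ acts inside $T$ and annihilates $\psi$, so it annihilates $\psi'$. If $e\not\subseteq T$, then $F_{e,T'}\psi'=0$ by~\eqref{eq:mono}, and $F_{e,T'}$ commutes with $O'$.

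Third, $O_\omega\psi'=O_\omega\psi$. For this we need $F_{e,T}O_\omega\psi=0$ for every $e\not\subseteq T$. If $e$ misses $T\setminus D$, then $F_{e,T}=F_{e,D}$ annihilates $\psi$ and commutes with $O_\omega$. Otherwise, since $\omega$ is closed, $e$ was found inactive at some node where its intersection with the current set was already $e\cap T$. If $O'$ is the operator of that node, then $F_{e,T}O'\psi=0$. The remaining factors of $O_\omega$ act inside $T$ and commute with $F_{e,T}$.

It follows that each such leaf contributes equally to~\eqref{eq:leaves} for $W(D)$ and for $U$. An exit $\omega$ contributes at most $\dim O_\omega W(D)$. The vectors in $O_\omega W(D)$ lie in the range of $O_\omega$, which acts inside $T_\omega$, and they satisfy all the clauses disjoint from $T_\omega$. So this space has relative dimension at most $w(\omega)\mu(V(\phi-T_\omega))$, proving~\eqref{eq:exits}.

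By Lemma~\ref{lem:decomp}, taking $\calT=\{T'\supseteq S:|T'|\le\ell\}$ gives~\eqref{eq:large}. For~\eqref{eq:small}, apply~\eqref{eq:exits} to the formula consisting of the qubits $T$ and the clauses inside $T$, with $\calT=\{I:S\subseteq I\subsetneq T\}$. The left side is then $\mu(K(D,S,T))$. Distinct exits for this formula give distinct paths of the same weight for $\phi$, by answering ``inactive'' for all other clauses.
\end{proof}

The bound~\eqref{eq:large} involves only sets of at most $\ell+k$ qubits. So we never have to understand the large active regions, inside which the hypergraph may be dense.

\section{Measuring the active region}
\label{sec:measure}

The space $N_T$ is defined using all the clauses of the formula. However, Lemma~\ref{lem:decomp}(i) says that any two summands with small active regions can be told apart by a projector on a few qubits. These projectors need not commute, but we can combine them by an argument in the spirit of the effective spectral gap lemma of~\cite{lmrss}.

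\begin{lemma}
\label{lem:measure}
Let $T_1,\ldots,T_M$ be distinct supersets of $S$ of size at most $\ell$, and let $\gamma>0$. In time polynomial in the input size, $M$, $2^\ell$ and $1/\gamma$, we can construct a quantum circuit that maps every unit vector $\sum_i\psi_i$ with $\psi_i\in N_{T_i}$ to within distance $\gamma$ of $\sum_i\psi_i\otimes\ket{i}$. Here the $\ket{i}$ are distinct basis states of the ancillas.
\end{lemma}

\begin{proof}
Order the sets by size, so that $T_j\not\subseteq T_i$ for $j>i$. Fix $i<M$. For each $j>i$, Lemma~\ref{lem:decomp}(i) gives a projector $Q_j$ on at most $\ell$ qubits that is the identity on $N_{T_i}$ and zero on $N_{T_j}$. Let $B$ be the average of these projectors. Then $B$ is the identity on $N_{T_i}$.

Now let $\chi=\sum_{j>i}\chi_j$ with $\chi_j\in N_{T_j}$. The $\chi_j$ are orthogonal, and $\chi_j=(1-Q_j)\chi_j$. For any unit vector $\zeta$ and integer $t\ge1$, the Cauchy--Schwarz inequality gives
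\[
|\bra{\zeta}B^t\ket{\chi}|^2
\le\|\chi\|^2\sum_{j>i}\|(1-Q_j)B^t\zeta\|^2
\le M\|\chi\|^2\,\bra{\zeta}B^{2t}(1-B)\ket{\zeta}
\le\frac{M}{t}\,\|\chi\|^2 \, ,
\]
since $\lambda^{2t}(1-\lambda)\le1/t$ on $[0,1]$. Hence $\|B^t\chi\|\le\sqrt{M/t}\,\|\chi\|$.

Consider the circuit that prepares a uniform superposition over $j>i$, flips an ancilla if $Q_j=0$, and then reverses the preparation. Its block in which all ancillas begin and end at zero is $B$. Running it $t$ times with fresh ancillas gives a unitary $C$ whose corresponding block is $B^t$. The $i$th \emph{test} applies $C$, raises a flag if all the ancillas are zero, and applies $C^{-1}$. On $N_{T_i}$ it raises the flag and does nothing else. On $\chi$ it does nothing, up to an error of at most $2\sqrt{M/t}\,\|\chi\|$.

Run the tests $i=1,\ldots,M-1$ in order, each controlled on no earlier flag being raised. The flags record $i$, and the total error is at most $2M\sqrt{M/t}$. This is at most $\gamma/2$ for $t=\lceil16M^3/\gamma^2\rceil$. Each $Q_j$ can be computed exactly by Gaussian elimination in dimension at most $2^\ell$. The circuit can then be compiled into elementary gates, with additional error $\gamma/2$, within the stated time.
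\end{proof}

\section{Adding one clause at a time}
\label{sec:add}

Call a set of clauses \emph{connected} if its intersection graph is connected. It \emph{covers} the qubits in its union. For $1\le a\le k/2$ and $\delta>0$, we say that $\phi$ is \emph{$(a,\delta)$-tame} if the following hold for all $1\le u\le\delta n$.
\begin{enumerate}
\item[(T1)] There are at most $n^2\,2^{(k-4a-2)u}$ connected sets of $u$ clauses.
\item[(T2)] Each of them covers at least $(k-a)u$ qubits.
\item[(T3)] If $T$ is the set covered by one of them, then $R(\phi'-T)\le n\,2^{u/4}R(\phi')$ for every subformula $\phi'\subseteq\phi$.
\end{enumerate}
In Section~\ref{sec:tame} we will deduce all three from properties of the hypergraph alone.

\begin{theorem}
\label{thm:tame}
Fix $k$, $a$ and $\delta$. Given an $(a,\delta)$-tame formula $\phi$ with entries in $\mathbb{Q}(i)$, and $0<\eps<1$, each of the following can be done in time polynomial in the input size and $1/\eps$:
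\begin{enumerate}
\item[(i)] computing $R(\phi)$ to within a factor $1\pm\eps$, by a deterministic classical algorithm;
\item[(ii)] preparing a state within trace distance $\eps$ of $\rho(V(\phi))$, by a quantum algorithm.
\end{enumerate}
Here we assume $n\ge1/\delta$, in which case $\phi$ is satisfiable.
\end{theorem}

The rest of this section is the proof. We start with no clauses and $n$ maximally mixed qubits, and add the $m$ clauses one by one. Let $\phi^-$ be the current subformula, let $e_0$ be the next clause, and let $\phi^+=\phi^-\cup\{e_0\}$. It is enough to estimate
\[
r=R(\phi^+)/R(\phi^-)
\]
to within a factor $1\pm O(\gamma)$, and to give a channel that takes $\rho(V(\phi^-))$ to within $O(\gamma)$ of $\rho(V(\phi^+))$, where $\gamma$ is a small constant times $\eps/m$. Channels do not increase trace distance, so the errors in successive steps simply add.

Let $s$ be the smallest odd integer with $2^kn^42^{-s}\le\gamma$, and set
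\[
\ell=ks \, ,\qquad\Lambda=n\,2^{(s+1)/2} \, .
\]
Applying (T3) to the qubits of $e_0$ gives $R(\phi^-)\le\Lambda R(\phi^+)$. By induction all these dimensions are positive, and $1/\Lambda\le r\le1$. By (T1), $m$ is polynomial in $n$, so $2^\ell$ is polynomial in $n/\eps$. If $\ell>\delta n$ then so is $2^n$, and we can solve the whole problem by linear algebra. We therefore assume that $\ell\le\delta n$.

\subsection{The coupling}

The two formulas have the same space $W(T)$ whenever $T\supseteq e_0$. We will decompose their satisfying subspaces in turn, each time using the latest active region of one as the center for the other, until the two regions agree.

This defines a \emph{coupling tree}. Each node $\nu$ carries subspaces $X_\nu\subseteq V(\phi^-)$ and $Y_\nu\subseteq V(\phi^+)$, with equality at the root. The edges from depth $i-1$ to depth $i$ make up \emph{round} $i$. Odd rounds split $X$, using the formula $\phi^-$, and leave $Y$ unchanged. Even rounds split $Y$, using $\phi^+$, and leave $X$ unchanged. Along each branch we choose sets $e_0=T_0\subseteq T_1\subseteq T_2\subseteq\cdots$. In round $i$ we put
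\[
S_i=T_{i-1} \, ,\qquad D_i=\begin{cases}\emptyset&\text{if $i\le2$,}\\ T_{i-2}&\text{if $i\ge3$.}\end{cases}
\]
The space to be split has the form $J\otimes W(D_i)$ for some $J\subseteq\calH_{D_i}$, and we split it by~\eqref{eq:decomp}. For each $T_i\supseteq S_i$ with $|T_i|\le\ell$ and $K(D_i,S_i,T_i)\ne0$ there is a child, carrying
\[
J\otimes K(D_i,S_i,T_i)\otimes W(T_i) \, .
\]
One more child, an \emph{overflow leaf}, carries the sum of all the summands with $|T_i|>\ell$.

If $i\ge2$ and $T_i=T_{i-1}$, the child is a \emph{matched leaf}. At such a leaf,
\begin{equation}
\label{eq:matched}
X_\nu=J^-_\nu\otimes W(T_i) \, ,\qquad Y_\nu=J^+_\nu\otimes W(T_i) \, ,
\end{equation}
where $J^\pm_\nu$ are nonzero subspaces on at most $\ell$ qubits. We can compute them exactly. Every branch ends within $\ell$ rounds.

For each node, let
\[
x_\nu=\frac{\dim X_\nu}{R(\phi^-)} \, ,\qquad y_\nu=\frac{\dim Y_\nu}{R(\phi^+)} \, .
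\]
We do not know these numbers, but we can bound them at the overflow leaves. Let $\nu$ be an overflow leaf in round $q$. For $i<q$, let $w_i$ be the total weight of the paths with final set $T_i$ in the search tree for $(D_i,S_i)$. Let $w_q$ be the total weight of the paths that cross $\ell$ in the search tree for $(D_q,S_q)$. The clause $e_0$ is never pending, so these search trees are the same for $\phi^-$ and $\phi^+$. Define
\[
\xi_\nu=\Lambda\prod_{{\rm odd}\ i\le q}w_i \, ,\qquad\eta_\nu=\Lambda\prod_{{\rm even}\ i\le q}w_i \, .
\]

\begin{lemma}
\label{lem:overflow}
The coupling tree, the spaces $J_\nu^\pm$, and the numbers $\xi_\nu,\eta_\nu$ can be computed in polynomial time. At each overflow leaf, $x_\nu\le\xi_\nu$ and $y_\nu\le\eta_\nu$. Moreover,
\[
\sum_{{\rm overflow}\ \nu}\xi_\nu\eta_\nu\le\gamma \, .
\]
\end{lemma}

\begin{proof}
A \emph{history} is a sequence of paths, one for each of the rounds $1,\ldots,q$, where the final set of the $i$th path is $T_i$. We require that the last path is nonempty, and that the current set has size at most $\ell$ before the last answer.

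Let $A$ consist of $e_0$ and the clauses declared active in a history, and let $u=|A|$. Then $A$ is connected and covers the final set, which has at most $\ell+k$ qubits. Each active answer adds at least one qubit, so $u\le\ell\le\delta n$. By (T2), $(k-a)u\le\ell+k$, so in fact $u\le2s+2$. It follows from (T3) that
\[
\mu\bigl(V(\phi^\pm-T)\bigr)\le\Lambda\,\mu\bigl(V(\phi^\pm)\bigr)
\]
for $T=e_0$ and for the final set $T$ of any history. We also have $\mu(W(T))\le\mu(V(\phi^\pm-T))$, since the constraints defining $W(T)$ include all the clauses disjoint from $T$. Relative dimension is multiplicative under tensor products, so Lemma~\ref{lem:size} gives $x_\nu\le\xi_\nu$ and $y_\nu\le\eta_\nu$.

Next we count histories. For $e\in A\setminus\{e_0\}$, let $j_e$ be the size of its intersection with the current set when it is declared active. The sum $\sigma=\sum_e j_e$ is $ku$ minus the number of qubits covered by $A$. So $\sigma$ depends only on $A$, and $\sigma\le au$. The product of the weights of the paths is $4^\sigma2^{-k(u-1)}$.

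Extend each path but the last to a closed leaf, using inactive answers. Given $A$, the history is determined by the answers for the clauses of $A$, since all other answers are inactive. A clause $e\in A\setminus\{e_0\}$ is tested with at most $j_e$ different intersections with the current set. If an intersection first appears in round $i$, it can be tested once in round $i$ and once in round $i+1$. After that it lies in $D_{i+2}=T_i$, and is not tested again. Thus there are at most $2\sigma$ answers for clauses of $A$. The history ends when the last of these clauses is declared active, so no string of answers is a prefix of another. Hence at most $4^\sigma$ histories have a given set $A$.

If the last path crosses $\ell=ks$, then $u>s$. Therefore, by (T1),
\[
\sum_{{\rm overflow}\ \nu}\xi_\nu\eta_\nu
\le\Lambda^2\sum_{u>s}n^2\,2^{(k-4a-2)u}\cdot4^{au}\cdot4^{au}\,2^{-k(u-1)}
=2^kn^4\,2^{s+1}\sum_{u>s}4^{-u}
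\le2^kn^42^{-s}\le\gamma \, .
\]

The same count shows that there are $n^22^{O(ks)}$ histories in all, and we can list them by extending them one active answer at a time. By~\eqref{eq:small}, every node other than an overflow leaf arises from some sequence of paths. After deleting at most two empty paths from its end, this sequence is empty or is a history. So the tree has polynomial size, and everything in the statement can be found by enumeration and by linear algebra on at most $\ell$ qubits.
\end{proof}

\subsection{Counting}

Following~\cite{moitra,wy}, we write what we know about $x$ and $y$ as a linear program. It has a parameter $\hat r$, nonnegative variables $\hat x_\nu$ and $\hat y_\nu$, and the following constraints.
\begin{itemize}
\item At the root, $\hat x_\nu=\hat y_\nu=1$.
\item In an odd round, the values of $\hat x$ at the children sum to its value at the parent, and each child inherits the parent's value of $\hat y$. In an even round these roles are exchanged.
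\item At an overflow leaf, $\hat x_\nu\le\xi_\nu$ and $\hat y_\nu\le\eta_\nu$.
\item At a matched leaf, with $\kappa_\nu=\dim J^-_\nu/\dim J^+_\nu$,
\[
\hat r\,\kappa_\nu\hat y_\nu\le\hat x_\nu\le(1+\gamma)\,\hat r\,\kappa_\nu\hat y_\nu \, .
\]
\end{itemize}
By~\eqref{eq:matched}, $x_\nu=r\kappa_\nu y_\nu$ at every matched leaf. So the true values $(x,y)$ are feasible whenever $\hat r\le r\le(1+\gamma)\hat r$. Trying $\hat r=(1+\gamma)^{-i}$ for $i=0,1,2,\ldots$, we find in polynomial time some $\hat r$ with a feasible solution $(\hat x,\hat y)$.

This solution need not resemble $(x,y)$. However, consider the mixed products
\[
P_\nu=x_\nu\hat y_\nu \, ,\qquad Q_\nu=\hat x_\nu y_\nu \, .
\]
Each equals $1$ at the root, and its value at any internal node is the sum of its values at the children. So $P$ and $Q$ are probability distributions on the leaves. By Lemma~\ref{lem:overflow}, each gives the overflow leaves total probability at most $\gamma$. At a matched leaf,
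\begin{equation}
\label{eq:PQ}
\hat rP_\nu\le rQ_\nu\le(1+\gamma)\,\hat rP_\nu \, .
\end{equation}
Summing over the matched leaves gives
\[
1-\gamma\le\frac{r}{\hat r}\le\frac{1+\gamma}{1-\gamma} \, .
\]
Multiplying $2^n$ by the $m$ estimates $\hat r$ proves part (i) of Theorem~\ref{thm:tame}. Substituting this bound back into~\eqref{eq:PQ}, we also obtain
\begin{equation}
\label{eq:tv}
\sum_{{\rm leaves}\ \nu}|P_\nu-Q_\nu|=O(\gamma) \, .
\end{equation}

\subsection{Preparing the state}

Suppose we hold the state $\rho(V(\phi^-))$. We walk down the coupling tree from the root. In an odd round, we measure which child's subspace $X$ the state lies in. In an even round we leave the state alone, and move from $\nu$ to a child $\nu'$ with probability $\hat y_{\nu'}/\hat y_\nu$.

Assume for now that the measurements are perfect. Since each splitting is orthogonal, we reach a node $\nu$ with probability $P_\nu$, and our state is then $\rho(X_\nu)$. At an overflow leaf we output anything. At a matched leaf, the state is $\rho(J^-_\nu)\otimes\rho(W(T_i))$. We discard the qubits in $T_i$ and prepare $\rho(J^+_\nu)$ in their place. This operation involves at most $\ell$ qubits, so it can be done to accuracy $\gamma$ in polynomial time. The resulting state is $\rho(Y_\nu)$.

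By~\eqref{eq:tv}, the output is within $O(\gamma)$ of
\[
\sum_{{\rm leaves}\ \nu}Q_\nu\,\rho(Y_\nu)=\frac{1}{R(\phi^+)}\sum_{{\rm leaves}\ \nu}\hat x_\nu\,\Pi(Y_\nu) \, ,
\]
where $\Pi(Y)$ is the projector onto $Y$. The operator $\hat x_\nu\Pi(Y_\nu)$ at an internal node is the sum of the corresponding operators at its children. In odd rounds this holds by the constraints on $\hat x$, and in even rounds by Lemma~\ref{lem:decomp}. So the sum over leaves equals its value $\Pi(V(\phi^+))$ at the root, and the displayed state is exactly $\rho(V(\phi^+))$.

Finally, replace each perfect measurement by the circuit of Lemma~\ref{lem:measure}, with accuracy $\gamma/\ell$, applied to the children other than the overflow leaf. The state $\rho(X_\nu)$ is a mixture of a state on the overflow subspace and a state on which this circuit is accurate. Replacing the rounds one at a time, from last to first, therefore changes the output by at most a constant times $\gamma$ plus the total probability of overflow. This is $O(\gamma)$, which completes the proof of Theorem~\ref{thm:tame}. \qed

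\section{Two families of tame formulas}
\label{sec:tame}

To verify (T3) we use the induction behind the quantum local lemma~\cite{aks}, allowing for an exceptional set of qubits.

\begin{lemma}
\label{lem:lll}
Let $k\ge4$, and let $Z$ be a set of qubits such that every clause either lies inside $Z$ or has at most one qubit in $Z$. Call clauses of the second kind \emph{good}. Suppose that each qubit outside $Z$ is in at most $2^k/(16k)$ clauses. Then for every subformula $\phi'$ and every good clause $e$,
\[
R(\phi'\cup\{e\})\ge(1-8\cdot2^{-k})\,R(\phi')\ge2^{-16/2^k}R(\phi') \, .
\]
\end{lemma}

\begin{proof}
We use induction on the number of clauses in $\phi'$. Let $E=e\setminus Z$. At most $2^k/16$ clauses meet $E$, and all of them are good. Adding those in $\phi'$ back to $\phi'-E$ one at a time, the induction hypothesis gives $R(\phi')\ge R(\phi'-E)/2$.

The projector $F_{e,Z}$ acts on $E$, and its range has relative dimension at most $4\cdot2^{-k}$. So its rank on $V(\phi')\subseteq V(\phi'-E)$ is at most $4\cdot2^{-k}R(\phi'-E)\le8\cdot2^{-k}R(\phi')$. Every vector in its kernel satisfies $e$, which proves the first inequality. The second is $1-p\ge4^{-p}$ for $0\le p\le1/2$.
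\end{proof}

\subsection{Expanders}

\begin{theorem}
\label{thm:expander}
Fix $k$, $1\le a\le k/2$ and $\delta>0$. Suppose that every qubit is in at most
\[
d\le\frac{2^{k-4a}}{11k}
\]
clauses, and that every connected set of $u\le\delta n$ clauses covers at least $(k-a)u$ qubits. Then the formula is $(a,\delta)$-tame for every choice of forbidden vectors, so Theorem~\ref{thm:tame} applies.
\end{theorem}

\begin{proof}
We may assume $d\ge1$, which forces $k\ge4$. The intersection graph has degree at most $kd$. By the standard count of connected subgraphs, there are at most $m(\e kd)^{u-1}\le n(\e kd)^u$ connected sets of $u$ clauses. Since $\e/11<1/4$, this gives (T1), and (T2) is assumed. A set $T$ covered by $u$ clauses meets at most $kdu\le2^ku/176$ clauses. Lemma~\ref{lem:lll} with $Z=\emptyset$ then gives $R(\phi'-T)\le2^{u/11}R(\phi')$.
\end{proof}

\subsection{Random formulas}

A random hypergraph has some qubits of very high degree. As in~\cite{aks,gggy}, we enclose them in small components.

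\begin{theorem}
\label{thm:random}
Fix a sufficiently large $k$ and a density $\alpha\le2^k/(400k^2)$. There is a $\delta>0$ such that, with high probability, the random hypergraph of density $\alpha$ gives a $(5/4,\delta)$-tame formula for every choice of forbidden vectors.

Consequently, for every such choice with entries in $\mathbb{Q}(i)$, in time polynomial in the input size and $1/\eps$, a deterministic algorithm computes $R(\phi)$ to within a factor $1\pm\eps$, and a quantum algorithm prepares $\rho(V(\phi))$ to within trace distance $\eps$.
\end{theorem}

\begin{proof}
Tameness is inherited by subformulas, so we may take $\alpha=2^k/(400k^2)$. Let
\[
\beta=k^2\alpha=2^k/400 \, ,\qquad\theta=\frac{1}{100k} \, ,\qquad\bar u=u+\ln n \, .
\]
Call a qubit \emph{heavy} if it is in more than $2k\alpha$ clauses. We first show that, for a suitable $\delta>0$, the following hold with high probability for all $u\ge1$.
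\begin{enumerate}
\item[(a)] There are at most $n^2(\e\beta)^u$ connected sets of $u$ clauses.
\item[(b)] If $u\le\delta n$, every set of $u$ clauses covers at least $(k-1-\theta)u$ qubits.
\item[(c)] The qubits covered by a connected set of $u$ clauses meet at most $2\beta\bar u$ clauses.
\item[(d)] A connected set of $u$ clauses covers at most $\theta\bar u$ heavy qubits.
\end{enumerate}

A random clause meets a given one with probability at most $k^2/n$. Summing over spanning trees, the expected number of connected sets of $u$ clauses is at most
\begin{equation}
\label{eq:trees}
\binom{m}{u}u^{u-2}\Bigl(\frac{k^2}{n}\Bigr)^{u-1}\le\frac{n(\e\beta)^u}{u^2} \, .
\end{equation}
Markov's inequality gives (a).

For (b), reveal the qubits of $u$ given clauses one at a time. Each has been seen before with probability at most $2ku/n$, and a violation needs at least $(1+\theta)u$ repetitions. The expected number of violating sets is thus at most
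\[
\Bigl(\frac{\e\alpha n}{u}\Bigr)^u2^{ku}\Bigl(\frac{2ku}{n}\Bigr)^{(1+\theta)u}=\bigl(C_k(u/n)^\theta\bigr)^u \, ,
\]
where $C_k$ depends only on $k$. For small enough $\delta$, the sum over $u\le\delta n$ is $o(1)$.

For (c) and (d), condition on $u$ given clauses that form a connected set. The number of other clauses meeting them is binomial with mean at most $\beta u$. If (c) fails, it exceeds $\frac32\beta\bar u$, which by the Chernoff bound has probability at most $\e^{-\beta\bar u/12}$. If (d) fails, some set $Y$ of more than $\theta\bar u$ covered qubits has total degree above $2k\alpha|Y|$. The given clauses contribute at most $ku\le k\alpha|Y|/2$ to this total, since $k$ is large. So the sum of $|e\cap Y|/k$ over the other clauses exceeds $\frac32\alpha|Y|$, while its mean is at most $\alpha|Y|$. This has probability at most $\e^{-\alpha\theta\bar u/12}$, and there are at most $2^{ku}$ choices of $Y$. By~\eqref{eq:trees}, the probability that (c) or (d) fails is at most
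\[
\sum_{u\ge1}n(\e\beta)^u\Bigl(\e^{-\beta\bar u/12}+2^{ku}\e^{-\alpha\theta\bar u/12}\Bigr) \, .
\]
Since $\beta$ and $\alpha\theta$ grow exponentially with $k$, this is $o(1)$ once $k$ is large enough.

Now fix a hypergraph satisfying (a)--(d). Since $\e\beta\le2^{k-7}$ and $\theta\le1/4$, properties (a) and (b) give (T1) and (T2) with $a=5/4$. It remains to prove (T3).

Start with $Z$ equal to the set of heavy qubits. As long as some unmarked clause has at least two qubits in $Z$, mark it and add its qubits to $Z$. The final set $Z$ meets the hypotheses of Lemma~\ref{lem:lll}. At any stage, the marked clauses divide $Z$ into components, some of which may be single heavy qubits. A component with $b$ marked clauses and $h$ heavy qubits has at most $h+(k-2)b$ qubits. If $b\le\delta n$, then (b) implies
\begin{equation}
\label{eq:seeds}
b\le\frac{h}{1-\theta}\le2h \, .
\end{equation}
No component ever has more than $\ln n$ clauses. Indeed, the first one to do so would have $\ln n<b\le k\ln n+1$. Then (d) would give $h\le2\theta b$, contradicting~\eqref{eq:seeds}.

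By (b), every nonempty set of clauses in a component covers some qubit exactly once. Hence the marked clauses can be satisfied by a product state. To find one, remove a clause that has such a qubit, satisfy the others by induction, and then solve one homogeneous linear equation for that qubit.

Let $T$ be covered by a connected set of $u$ clauses, and let $T^*$ be its union with all the final components that meet it. Suppose these components contain $b$ marked clauses and $h$ heavy qubits in total. Then $T^*$ is covered by a connected set of at most $u+b$ clauses. By (d) and~\eqref{eq:seeds}, $h\le\theta(\bar u+2h)$, so $h\le2\theta\bar u$ and $b\le4\theta\bar u$. It follows that
\[
|T^*\cap Z|\le h+kb\le\bar u/20 \, ,
\]
and by (c), at most $2\beta(\bar u+b)\le2.1\,\beta\bar u$ clauses meet $T^*$.

Given a subformula $\phi'$, we rebuild it from $\phi'-T^*$. First restore its marked clauses. They are satisfiable, and they lie inside $T^*\cap Z$, whose qubits are so far unconstrained. So they reduce the dimension by a factor of at most $2^{\bar u/20}$. Then restore its good clauses. By Lemma~\ref{lem:lll}, these reduce the dimension by a factor of at most $2^{16\cdot2.1\,\bar u/400}\le2^{\bar u/10}$. Altogether,
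\[
R(\phi'-T)\le R(\phi'-T^*)\le2^{\bar u/4}R(\phi')\le n\,2^{u/4}R(\phi') \, .
\]
This is (T3), and Theorem~\ref{thm:tame} gives the algorithms.
\end{proof}

\section{Open questions}

\begin{itemize}
\item Is there a range of densities where random formulas are satisfiable, but their satisfying states are hard to prepare? We have not optimized the constant in~\eqref{eq:density}. Still, our method needs active regions to be small, and we see no reason for this to hold all the way to the threshold. The case of small $k$ is also open.

\item Can the expansion hypothesis be removed from Theorem~\ref{thm:expander}, if we only ask for some state close to $V(\phi)$? Lemmas~\ref{lem:decomp}--\ref{lem:measure} hold for all formulas. The obstacle is that a generic clause with half its qubits in $T$ has $F_{e,T}=1$, so on a dense hypergraph an active region can grow at no cost.

\item Can the running time be made polynomial in $\log(1/\eps)$, or its exponent be made independent of $k$?

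\item Counting turned out to need no quantum computer in this range. Can a classical algorithm also sample the outcome of measuring $\rho(V(\phi))$ in a product basis?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{bravyi} S. Bravyi, Efficient algorithm for a quantum analogue of 2-SAT. Preprint, {\tt quant-ph/0602108}.

\bibitem{laumann} C. R. Laumann, R. Moessner, A. Scardicchio, and S. L. Sondhi, Phase transitions and random quantum satisfiability. {\tt arXiv:0903.1904}.

\bibitem{bmr} S. Bravyi, C. Moore, and A. Russell, Bounds on the quantum satisfiability threshold. Proc. ICS 2010, 482--489. {\tt arXiv:0907.1297}.

\bibitem{rav} J. B. Ravelomanana, A slice-rank drift bound for random quantum $k$-SAT. Preprint, {\tt arXiv:2607.23847}.

\bibitem{aks} A. Ambainis, J. Kempe, and O. Sattath, A quantum Lov\'asz local lemma. \emph{J. ACM} {\bf 59}(5) (2012). {\tt arXiv:0911.1696}.

\bibitem{product} C. R. Laumann, A. M. L\"auchli, R. Moessner, A. Scardicchio, and S. L. Sondhi, On product, generic and random generic quantum satisfiability. {\tt arXiv:0910.2058}.

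\bibitem{prodsat} J. Lee, N. Macris, J. B. Ravelomanana, and P. Vantalon, The PRODSAT phase of random quantum satisfiability. Preprint, {\tt arXiv:2404.18447}.

\bibitem{scv} M. Schwarz, T. S. Cubitt, and F. Verstraete, An information-theoretic proof of the constructive commutative quantum Lov\'asz local lemma. Preprint (2013).

\bibitem{sa} O. Sattath and I. Arad, A constructive quantum Lov\'asz local lemma for commuting projectors. \emph{Quantum Inf. Comput.} {\bf 15} (2015).

\bibitem{gs} A. Gily\'en and O. Sattath, On preparing ground states of gapped Hamiltonians: an efficient quantum Lov\'asz local lemma. Proc. FOCS 2017. {\tt arXiv:1611.08571}.

\bibitem{mw} R. L. Mann and G. Waite, Approximate counting in local lemma regimes. Preprint (2025).

\bibitem{moitra} A. Moitra, Approximate counting, the Lov\'asz local lemma, and inference in graphical models. \emph{J. ACM} {\bf 66}(2) (2019).

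\bibitem{wy} C. Wang and Y. Yin, A sampling Lov\'asz local lemma for large domain sizes. Proc. FOCS 2024.

\bibitem{gggy} A. Galanis, L. A. Goldberg, H. Guo, and K. Yang, Counting solutions to random CNF formulas. \emph{SIAM J. Comput.} {\bf 50}(6) (2021).

\bibitem{clwyy} Z. Chen, A. Lonkar, C. Wang, K. Yang, and Y. Yin, Counting random $k$-SAT near the satisfiability threshold. Proc. STOC 2025.

\bibitem{lmrss} T. Lee, R. Mittal, B. W. Reichardt, R. \v{S}palek, and M. Szegedy, Quantum query complexity of state conversion. Proc. FOCS 2011.

\end{thebibliography}
\end{document}
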